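\documentclass[draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{deff}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A spectral gap for log-concave moment measures and a centered optimization problem for the Hellinger integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a centered form of the Hou--Ye optimization problem for the $f$-divergence, with $f(t)=t^s$ and $0<s<1$. For every finite log-concave measure with the origin in the interior of its support, we prove that a maximizer exists, is unique up to a constant factor, and is characterized by a Monge-Amp\`ere equation. This is a sharp functional Blaschke-Santal\'o inequality with a log-concave weight on one factor, and it requires no symmetry. The proof rests on a dimension-free spectral gap: for a regular log-concave moment measure, the operator behind the Brascamp-Lieb inequality has no eigenvalue strictly between $1$ and $(1+\sqrt2)/2$. We also deduce that the moment measure problem is stable, with an absolute constant, on centered log-concave measures.
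\end{abstract}

\begin{IEEEkeywords}
Blaschke-Santal\'o inequality, Brascamp-Lieb inequality, the $f$-divergence, geominimal surface area, log-concave measure, moment measure, spectral gap.
\end{IEEEkeywords}

\section{Introduction}

Let $P$ and $Q$ be measures on $\R^n$ with densities $p$ and $q$. Their $f$-divergence \cite{AS,Cs} is
$$D_f(Q,P)=\int_{\R^n} f\Big(\frac qp\Big)\,p\,dx.$$
For $f(t)=t^s$ with $0<s<1$, this is the Hellinger integral $\int q^sp^{1-s}$, which determines the R\'enyi divergence of order $s$. Put
$$\mu(q)=\int_{\R^n}q\,dx,\qquad q^\circ(y)=\inf_{x\in\R^n}\frac{e^{-\langle x,y\rangle}}{q(x)},\qquad \gamma_n(x)=e^{-|x|^2/2}.$$
Following a construction for star bodies \cite{Ye}, Hou and Ye \cite{HY} proposed to fix $P$ and to optimize
\begin{equation}\label{problem}
D_f\Big(\frac{\mu(q^\circ)}{\mu(\gamma_n)}\,Q,\ P\Big)
\end{equation}
over $Q$. The optimal values are their dual functional Orlicz affine and geominimal surface areas. They evaluated these for Gaussian $P$ and pointed out that other measures are difficult. One would like to know whether an optimizer exists, whether it is unique, and how to recognize it.

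For $f(t)=t^s$ with $s<0$, the logarithm of (\ref{problem}) is convex in $\log q$, by the H\"older and Pr\'ekopa-Leindler inequalities. For $0<s<1$ the two inequalities pull in opposite directions, and there is no evident reason why a critical point should be a global maximizer. The endpoint $s=1$ is the functional Blaschke-Santal\'o inequality \cite{AKM,Ball}, for which Gaussians are the only local maximizers among even log-concave functions \cite{CGNT}. Weighted versions are due to Klartag \cite{Kl1}, to Colesanti, Kolesnikov, Livshyts and Rotem \cite{CKLR,KLR}, and to Rotem \cite{Rotem}. They concern even functions and even weights, chosen so that the extremizer is known in advance. For convex bodies, the Euler-Lagrange equation of the analogous problem is the $L_r$ Minkowski problem with $r=-sn\in(-n,0)$. Its solution is unique for constant data \cite{BCD}, but not for general even data \cite{JLW}.

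We answer the three questions for $f(t)=t^s$, $0<s<1$, and for every finite log-concave measure $P$ with the origin $o$ in the interior of its support. Some constraint on $q$ is necessary, since multiplication by $e^{\langle z,x\rangle}$ preserves $\mu(q^\circ)$ and makes (\ref{problem}) unbounded. The constraint in \cite{HY} is $\mu(q)\mu(q^\circ)\le(2\pi)^n$. We use instead a centering condition, as is customary for geominimal surface areas: $q^sp^{1-s}$ has its barycenter at $o$. Theorem \ref{main} shows that the equation
\begin{equation}\label{MAintro}
\det D^2\psi=c\,p^{1-s}\exp\big(\langle x,\nabla\psi\rangle-(1+s)\psi\big),
\end{equation}
understood in the sense of moment measures on the whole interior of the support of $P$, has exactly one convex solution up to an additive constant. The function $e^{-\psi}$ and its multiples are the only maximizers of (\ref{problem}). Neither symmetry nor smoothness is assumed. One consequence is that the optimal value is multiplicative on products of such measures.

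The reason for uniqueness is a spectral gap. Let $\nu=e^{-\varphi}$ be a probability density with $\varphi\in C^2(\R^n)$ and $D^2\varphi>0$. Its moment measure \cite{CK} is its image under $\nabla\varphi$. We prove that, if this image is log-concave, the Brascamp-Lieb inequality \cite{BL} improves to
\begin{equation}\label{BL}
\int\langle (D^2\varphi)^{-1}\nabla g,\nabla g\rangle\,\nu-\Var_\nu(g)\ \ge\ \frac{\sqrt2-1}{2}\,\min_{c\in\R,\,z\in\R^n}\int\big(g-c-\langle z,\nabla\varphi\rangle\big)^2\nu
\end{equation}
for $g\in C^1_c(\R^n)$. We also show that, on centered log-concave measures, the solution of the moment measure problem is stable in the Hellinger distance, with an absolute constant. Stability estimates for general moment measures, in other distances, were obtained in \cite{BR,MR}, and estimates near the Gaussian measure in \cite{KK}. To our knowledge, the dimension-free gap for log-concave moment measures is new.

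The operator we use was studied by Klartag \cite{Kl2} and Kolesnikov \cite{Ko}. We take from the proof of the logarithmic Brunn-Minkowski inequality \cite{OAI} the idea of applying Bochner's formula to the rows of a Hessian and completing a square. That computation is used without symmetry in \cite{LSX}, and matrix fields in the same coordinates appear in \cite{KLS}. Our identity (\ref{key}), proved below, should be regarded as a form of it for eigenfunctions. What we add is the use of this identity to correlate the two Hessians of an eigenfunction, and the passage from the resulting gap to global statements.

\section{Moment measures and the optimization problem}

In this section, we collect the background and put the optimization problem in a dual form.

\subsection{Log-concave densities: notation and properties}

Convex functions are lower semicontinuous, with values in $\R\cup\{\infty\}$. The Legendre transform of $F$ is $F^*$, so that $(e^{-F})^\circ=e^{-F^*}$. Let $\Omega_F$ be the interior of $\{F<\infty\}$, and let $\cC$ be the set of convex $F$ with $o\in\Omega_F$. In $\cC$, we write $F_j\to F$ for pointwise convergence outside $\partial\Omega_F$. Denote by $\cP$ the set of log-concave probability densities $\rho=e^{-W}$ with barycenter $o$, with the $L^1$ topology. Put
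$$h(\rho)=-\int\rho\log\rho,\qquad D(\rho\|\sigma)=\int\rho\log\frac\rho\sigma.$$
Positive constants $c,C$ may depend on $n$ and on the fixed data, but not on running indices. Estimates along a sequence are meant for large $j$.

The following properties are standard; see \cite[Chapters 7 and 11]{RW} and \cite{CS}.

\vskip 2mm\noindent (P1) A sequence in $\cC$ that is uniformly bounded near $o$ has a convergent subsequence. If $F_j\to F$, the convergence is locally uniform on $\Omega_F$, one has $F_j\ge-C(1+|x|)$ and $F_j^*\ge c|y|-C$, and $e^{-F_j^*}\to e^{-F^*}$ in $L^1$. If moreover $e^{-F}$ is integrable, then $F_j\ge c|x|-C$.

\vskip 2mm\noindent (P2) One has $e^{-W_j}\to e^{-W}$ in $\cP$ if and only if $W_j\to W$. The densities in $\cP$ with covariance between $cI$ and $CI$ form a compact set. Since $h$ is at most the entropy of the Gaussian with the same covariance, every set $\{\rho\in\cP: h(\rho)-c\int|x|\rho\ge-C\}$ is relatively compact.

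\vskip 2mm\noindent (P3) Let $\rho_j=e^{-W_j}\to\rho=e^{-W}$ in $\cP$, and let $g_j\to g$ almost everywhere on $\Omega_W$. If $\int g_j^2\rho_j\le C$, then $\int g_j\rho_j\to\int g\rho$. This applies when $|g_j|\le C(1+|x|+|W_j|)^N$. In particular, $h$ is continuous.

\vskip 2mm\noindent (P4) Call $F\in\cC$ \emph{admissible} if $e^{-F-\ell}$ is integrable for some affine function $\ell$. Then exactly one of the functions $e^{-F-\ell}$ belongs to $\cP$. We denote it by $\rho[F]$. Moreover,
\begin{equation}\label{gibbs}
\Lambda(F):=\min_{z\in\R^n}\log\int e^{\langle z,x\rangle-F}\,dx=\max_{\rho\in\cP}\Big(h(\rho)-\int F\rho\Big),
\end{equation}
and the maximum is attained only at $\rho[F]$. Indeed, the function of $z$ in (\ref{gibbs}) is strictly convex, lower semicontinuous and coercive, and has an open domain. Its minimum point gives $\rho[F]$, and $h(\rho)-\int F\rho=\Lambda(F)-D(\rho\|\rho[F])$. By dominated convergence near the minimum point, $\Lambda(F)$ and $\rho[F]$ are continuous in $F$.

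\vskip 2mm A function is \emph{regular} if it is smooth on $\R^n$, its Hessian lies between two positive multiples of $I$, and each of its derivatives has at most polynomial growth. For $F\in\cC$, convolve $x\mapsto\inf_z\{F(z)+j|x-z|^2/2\}$ with a smooth even probability density supported in $\{|x|\le1/j\}$, and add $|x|^2/j$. The resulting functions $F^{(j)}$ are regular, and
\begin{equation}\label{approx}
F^{(j)}\to F,\qquad F^{(j)}\le F+(1+|x|^2)/j.
\end{equation}

\subsection{Moment potentials: definition and properties}

\begin{deff}
A function $\psi\in\cC$ is a moment potential of a probability density $\rho$ if $e^{-\psi^*}$ has a positive integral, is continuous outside a set of $(n-1)$-dimensional Hausdorff measure zero, and $\nabla\psi^*$ pushes
$$\nu=e^{-\psi^*}\big/\mu(e^{-\psi^*})$$
forward to $\rho$. It is normalized if $\psi\ge\psi(o)=0$.
\end{deff}

For $\psi\in\cC$ and $\rho\in\cP$, put
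$$I(\psi,\rho)=\int\psi\rho-\log\int e^{-\psi^*},\qquad M(\rho)=\inf_{\psi\in\cC}I(\psi,\rho).$$
We use the following results of Cordero-Erausquin and Klartag \cite{CK}. A density that has a moment potential has barycenter $o$. Every $\rho\in\cP$ has a moment potential, which is unique up to adding an affine function. It attains $M(\rho)$, which is finite.

Conversely, every minimizer of $I(\cdot,\rho)$ is a moment potential. Indeed, two minimizers and their average give equality in the Pr\'ekopa-Leindler inequality for the functions $e^{-\psi^*}$, so the minimizers differ by an affine function \cite{Du}. A minimizer remains one if it is set equal to $\infty$ outside the support of $\rho=e^{-W}$. Hence moment potentials satisfy $\Omega_\psi=\Omega_W$.

\begin{lem}\label{cont}
The functional $M$ is continuous on $\cP$, and $h-M$ is bounded. If $\rho_j\to\rho$ in $\cP$ and $\psi_j$ are normalized moment potentials of $\rho_j$, then a subsequence of $\psi_j$ converges to a moment potential of $\rho$, and $\int\psi_j^4\rho_j\le C$.
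\end{lem}

\begin{proof}
Let $\chi$ be a moment potential of $\rho$, and let $\chi_R\le\chi$ be the Legendre transform of the restriction of $\chi^*$ to $\{|y|\le R\}$. For large $R$ it is Lipschitz, so $I(\chi_R,\rho_j)\to I(\chi_R,\rho)$. Letting $R\to\infty$ gives $\limsup M(\rho_j)\le M(\rho)$.

Since $\psi_j^*\ge0$, one has $\int e^{-(\psi_j/2)^*}\ge2^{-n}\int e^{-\psi_j^*}$. Thus $I(\psi_j,\rho_j)\le I(\psi_j/2,\rho_j)$ implies $\int\psi_j\rho_j\le2n\log2$. As $\rho_j\ge c$ near $o$, the nonnegative convex functions $\psi_j$ are uniformly bounded near $o$. Along any subsequence with $\psi_j\to\psi$, (P1) and Fatou's lemma give $I(\psi,\rho)\le\liminf M(\rho_j)$. Hence $\psi$ is a moment potential of $\rho$, and $M(\rho_j)\to M(\rho)$.

It follows that $\nu_j\le Ce^{-c|y|}$. At $x=\nabla\psi_j^*(y)$ one has $\psi_j(x)\le|x||y|$, so the Cauchy-Schwarz inequality bounds the fourth moments. Finally, $h-M$ is invariant under invertible linear maps, and it is continuous on the compact set of densities with covariance $I$.
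\end{proof}

For $0<a<b$, let $\cX_{a,b}$ be the set of $\psi\in C^{1,1}(\R^n)$ with $aI\le D^2\psi\le bI$, $\psi(o)=0$ and $\nabla\psi(o)=o$. It is a compact convex set in the Banach space of continuous functions with norm $\sup|f|/(1+|x|^3)$. Its topology is that of locally uniform convergence.

\begin{lem}\label{reg}
{\rm(i)} If $\rho=e^{-W}\in\cP$ and $aI\le D^2W\le bI$, then $\rho$ has a moment potential in $\cX_{a,b}$.

\noindent{\rm(ii)} Let $U$ be regular and $0\le s<1$. If $\psi\in\cX_{a,b}$ is a moment potential of $\rho[s\psi+U]$, then $\psi$ is regular and, for some affine function $\ell$,
\begin{equation}\label{MA}
\log\det D^2\psi-\langle x,\nabla\psi\rangle+(1+s)\psi+U=\ell.
\end{equation}
The bounds for the derivatives of $\psi$ depend only on $n,a,b$ and the corresponding bounds for $U$.
\end{lem}

\begin{proof}
(i) Caffarelli's contraction theorem \cite{Ca,CP} states that the Brenier map from $e^{-W_1}$ to $e^{-W_2}$ is $\sqrt{\alpha/\beta}$-Lipschitz if $D^2W_1\le\alpha I$ and $D^2W_2\ge\beta I$, where $\alpha,\beta>0$. Given $\psi\in\cX_{a,b}$, let $\nabla\chi$ be the Brenier map from $\rho$ to $\nu\propto e^{-\psi^*}$. Applying the theorem in both directions gives $aI\le D^2\chi\le bI$. Subtracting from $\chi$ its tangent plane at $o$ defines a self-map of $\cX_{a,b}$, which is continuous by the uniqueness of Brenier maps.

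By Schauder's theorem there is a fixed point, for which $\nabla\chi=\nabla\psi+z$ with $z\in\R^n$. Since $\rho$ has barycenter $o$,
$$\int\nabla\psi^*(y-z)\,\nu(y)\,dy=o=\int\nabla\psi^*(y)\,\nu(y)\,dy.$$
The strict monotonicity of $\nabla\psi^*$ forces $z=o$, so $\psi$ is a moment potential.

(ii) Equation (\ref{MA}) is the change of variables formula for the bi-Lipschitz map $\nabla\psi$. It shows that the coefficients of $\ell$ are bounded. Thus $\log\det D^2\psi=G$ with $|G|\le C$ and $|\nabla G|\le C(1+|x|)$. On matrices between $aI$ and $bI$ this equation is concave and uniformly elliptic. The interior $C^{2,\alpha}$ estimate \cite[Chapters 6 and 8]{CC} bounds the H\"older norm of $D^2\psi$ on the unit ball about $x$ by $C(1+|x|)$. Now differentiate the equation repeatedly and apply Schauder estimates on balls of radius $(1+|x|)^{-N}$. This gives a polynomial bound for each derivative.
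\end{proof}

\subsection{The optimization problem and its dual form}

\begin{deff}
Let $P$ be a finite measure with density $p$, and let $0<s<1$. Denote by $\E_s(P)$ the set of measurable $q:\R^n\to[0,\infty)$ such that
$$0<\int(1+|x|)\,q^sp^{1-s}\,dx<\infty\qquad\mbox{and}\qquad\int x\,q^sp^{1-s}\,dx=o.$$
The centered dual functional affine surface area of order $s$ is
\begin{equation}\label{def}
\widetilde\Omega_s(P)=\sup_{q\in\E_s(P)}\Big(\frac{\mu(q^\circ)}{\mu(\gamma_n)}\Big)^s\int q^sp^{1-s}\,dx.
\end{equation}
\end{deff}

The expression maximized here is (\ref{problem}) with $f(t)=t^s$. As in \cite{Fa,Sa}, it is convenient to pass to entropies. For $0\le s<1$ and admissible $U$, put
$$J_{s,U}(\rho)=h(\rho)-\int U\rho-sM(\rho),\qquad \rho\in\cP.$$
Eventually $U$ will be $-(1-s)\log p$. For $s>0$ and $\psi\in\cC$, put
$$K(\psi)=\Lambda(s\psi+U)+s\log\int e^{-\psi^*}.$$
By (\ref{gibbs}) and the definition of $M$,
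\begin{align}
J_{s,U}(\rho)&\le K(\psi)&&\mbox{if $\psi$ is a moment potential of $\rho$},\label{JK}\\
K(\psi)&\le J_{s,U}(\rho[s\psi+U])&&\mbox{for all $\psi\in\cC$}.\label{KJ}
\end{align}
Equality holds in (\ref{JK}) exactly when $\rho=\rho[s\psi+U]$. It holds in (\ref{KJ}) exactly when $\psi$ is a moment potential of $\rho[s\psi+U]$.

We call $\rho\in\cP$ a \emph{solution} for $(s,U)$ if its moment potential $\psi$ satisfies
$$\rho=\rho[s\psi+U]\qquad\mbox{and}\qquad\Omega_\psi=\Omega_U.$$
Adding an affine function to $U$ changes neither the solutions nor the maximizers of $J_{s,U}$.

\section{A spectral gap for log-concave moment measures}

Let $\psi$ be a moment potential of $\rho=e^{-W}\in\cP$, and assume that $\psi$ and $W$ are regular. Subscripts on functions denote derivatives, $(\psi^{jk})$ is the inverse of $D^2\psi$, and repeated indices are summed. Put
$$Af=\langle x,\nabla f\rangle-\psi^{jk}f_{jk},\qquad \delta X=\partial_jX^j-W_jX^j.$$
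Up to a constant, $W=\langle x,\nabla\psi\rangle-\psi-\log\det D^2\psi$. Differentiation gives $\partial_j\psi^{jk}-W_j\psi^{jk}=-x_k$. Hence $Af=-\delta((D^2\psi)^{-1}\nabla f)$, and $A$ is the self-adjoint operator in $L^2(\rho)$ associated with the form $\int\psi^{jk}f_jf_k\,\rho$ on $H^1(\rho)$.

This form is comparable to $\int|\nabla f|^2\rho$, and $W$ is uniformly convex. So $A$ has discrete spectrum and a hypercontractive semigroup \cite{BGL}. Each eigenfunction therefore lies in $L^4(\rho)$, and hence in $L^2((1+|x|)^N\rho)$ for all $N$. The same weighted bounds hold for its derivatives, by interior elliptic estimates on balls of polynomially small radius, on which $\rho$ is comparable to a constant. This justifies the integrations by parts below.

For $s>-1$, define
$$\lambda_s=\frac{1+s}2+\sqrt{\frac{1+s^2}2},\qquad\kappa_s=\lambda_s-1-s.$$
On $[0,1)$, the function $\kappa_s$ is positive and decreasing, and $\kappa_0=(\sqrt2-1)/2$.

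\begin{thm}\label{gap}
Let $\psi$ and $W$ be as above, and assume that $D^2W\ge sD^2\psi$ for some $s>-1$. The eigenfunctions of $A$ with eigenvalues $0$ and $1$ are the constants and the linear functions, respectively. Every other eigenvalue is at least $\lambda_s$.
\end{thm}

\begin{proof}
For vector fields $X,Y$, two integrations by parts give
\begin{equation}\label{B1}
\int\delta X\,\delta Y\,\rho=\int\big(\partial_kX^j\,\partial_jY^k+W_{jk}X^jY^k\big)\rho.
\end{equation}
The map $y=\nabla\psi(x)$ sends $\rho$ to $\nu\propto e^{-\psi^*}$ and $X$ to $\widetilde X_a=\psi_{aj}X^j$, and it preserves the weighted divergence. Since $\partial/\partial y_b=\psi^{bk}\partial_k$, the same formula for $\nu$ reads
\begin{equation}\label{B2}
\int\delta X\,\delta Y\,\rho=\int\big(\psi^{bk}\psi^{al}\,\partial_k\widetilde X_a\,\partial_l\widetilde Y_b+\psi_{jk}X^jY^k\big)\rho.
\end{equation}

Let $Af=\lambda f$ and $\int f^2\rho=1$. The Hessians of $f$ in the coordinates $x$ and $y$ are represented by
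$$B_{ij}=f_{ij},\qquad B^*_{ij}=f_{ij}-\psi_{ijk}\psi^{kl}f_l.$$
Norms and inner products of tensors are taken in the metric $D^2\psi$, so that $\int|df|^2\rho=\lambda$. All integrands below are invariant under linear changes of $x$. We therefore compute them, after differentiating, at a point where $D^2\psi=I$.

First take $X=Y=(D^2\psi)^{-1}\nabla f$. Then (\ref{B2}) and (\ref{B1}) give, respectively,
\begin{equation}\label{norms}
\int|B|^2\rho=\lambda(\lambda-1),\qquad\int|B^*|^2\rho\le\lambda(\lambda-s).
\end{equation}
Thus $f$ is affine if $\lambda\le1$, which proves the first assertion. Assume from now on that $\lambda>1$.

For each $i$, define vector fields $Y_i$ and $X^i$ by
$$Y_i^k=\psi^{kb}f_{bi},\qquad X^{ij}=\psi^{ia}Y_a^j.$$
Differentiating the equation $Af=\lambda f$ gives
\begin{align*}
\delta Y_i&=-Af_i=(1-\lambda)f_i+\psi_{iab}f_{ab},\\
\delta X^i&=\psi^{ia}\,\delta Y_a+Y_a^j\,\partial_j\psi^{ia}=(1-\lambda)f_i.
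\end{align*}
Since $f_i\psi_{iab}f_{ab}=\langle B,B-B^*\rangle$, the first formula in (\ref{norms}) yields
\begin{equation}\label{left}
\int\delta X^i\,\delta Y_i\,\rho=(\lambda-1)\int\langle B,B^*\rangle\rho.
\end{equation}
Next, put
$$T_{ijk}=f_{ijk},\quad S_{ijk}=f_{ia}\psi_{ajk},\quad\Sigma_{ijk}=S_{ijk}+S_{jik},\quad Z=T-\tfrac12\Sigma.$$
Then $\partial_kX^{ij}=(T-\Sigma)_{ijk}$ and $\partial_jY_i^k=(T-S)_{ijk}$. The first tensor is symmetric in $i,j$. Hence the derivative term in (\ref{B1}), summed over $i$, is $\langle T-\Sigma,Z\rangle$.

Similarly, $\widetilde X^i_a=\psi^{im}f_{ma}$ and $\widetilde Y_{i,b}=f_{ib}$. Hence the derivative term in (\ref{B2}) is $(T-S)_{aik}T_{aik}=\langle T,Z\rangle$. The two terms add up to $2|Z|^2$. Adding (\ref{B1}) and (\ref{B2}) and using (\ref{left}), one gets
\begin{equation}\label{key}
2(\lambda-1)\int\langle B,B^*\rangle\rho=\int\big(2|Z|^2+W_{jk}X^{ij}Y_i^k+|B|^2\big)\rho.
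\end{equation}
At our point $W_{jk}X^{ij}Y_i^k=W_{jk}f_{ij}f_{ik}\ge s|B|^2$. So (\ref{key}) and (\ref{norms}) imply
$$\int\langle B,B^*\rangle\rho\ge\frac{1+s}2\,\lambda.$$
By the Cauchy-Schwarz inequality and (\ref{norms}) again,
$$(\lambda-1)(\lambda-s)\ge\Big(\frac{1+s}2\Big)^2.$$
The number $1$ lies between the two roots of the corresponding quadratic equation, and the larger root is $\lambda_s$. Hence $\lambda\ge\lambda_s$.
\end{proof}

From now on, $\Pi$ is the orthogonal projection in $L^2(\rho)$ onto the complement of the affine functions. Theorem \ref{gap} says that $A-1-s\ge\kappa_s$ on the range of $\Pi$.

\begin{cor}\label{corBL}
Let $\nu=e^{-\varphi}$ be a probability density with $\varphi\in C^2(\R^n)$ and $D^2\varphi>0$. If the image of $\nu$ under $\nabla\varphi$ is log-concave, then (\ref{BL}) holds for all $g\in C_c^1(\R^n)$.
\end{cor}

\begin{proof}
Let $\rho=e^{-W}$ be the image. Then $\psi=\varphi^*$ is a moment potential of $\rho$, and $g=f\circ\nabla\varphi$ with $f\in C^1_c(\Omega_\psi)$. By Lemmas \ref{cont} and \ref{reg}, along a subsequence the densities $\rho_j=\rho[W^{(j)}]$ have regular moment potentials $\psi_j\to\psi$. Write $\varphi_j=\psi_j^*$. Theorem \ref{gap} with $s=0$ gives
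$$\int\big\langle D^2\varphi_j\,\nabla f(\nabla\varphi_j),\nabla f(\nabla\varphi_j)\big\rangle\,\nu_j-\Var_{\rho_j}(f)\ge\kappa_0\min_{\ell\ \mathrm{affine}}\int(f-\ell)^2\rho_j.$$
The first integrand is supported in $\nabla\psi_j(\mathrm{supp}\,f)$, which stays in a fixed compact set. There $\nabla\varphi_j$ and $\nu_j$ converge uniformly, while $D^2\varphi_j\to D^2\varphi$ weakly as measures. Each term therefore converges to the corresponding term in (\ref{BL}).
\end{proof}

\noindent{\bf Remark.} For the Gaussian measure one can take $s=1$, and $\lambda_1=2$ is exact. There is no gap for general moment measures. For $\varphi(y)=|y|^m/m$ on $\R$, up to normalization, the even function $g=\varphi$ has variance $1/m$ and energy $1/(m-1)$.

\section{The optimization problem for regular measures}

Let $U$ be regular. A solution for $(s,U)$ is called regular if its moment potential is regular. We now deduce uniqueness from nondegeneracy. A related local-to-global argument for the $L_r$ Minkowski problem appears in \cite{CHLL}.

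\begin{thm}\label{regular}
Let $U$ be regular and $0\le s<1$.

\noindent{\rm(i)} There is exactly one regular solution for $(s,U)$, and it maximizes $J_{s,U}$ on $\cP$.

\noindent{\rm(ii)} Let $(s,U)$ depend affinely on $\theta\in[0,1]$, with both endpoints as above. The regular solution $\rho=e^{-W}$ and its normalized moment potential $\psi$ are continuously differentiable in $\theta$, with $|\dot W|+|\dot\psi|\le C(1+|x|^2)$. With $u=\dot s\psi+\dot U$, one has
\begin{equation}\label{derivative}
\Pi\dot\psi=(A-1-s)^{-1}\Pi u,\qquad\dot W=\Pi u+s\,\Pi\dot\psi.
\end{equation}
In particular, $\|\dot W\|_{L^2(\rho)}\le(1+s/\kappa_s)\|\Pi u\|_{L^2(\rho)}$.
\end{thm}

\begin{proof}
Choose $a<b$ with $(1-s)aI\le D^2U\le(1-s)bI$ for all data under consideration, and write $\cX=\cX_{a,b}$. Let $\cT_{s,U}\psi$ be the normalized moment potential of $\rho[s\psi+U]$. By (P4) and Lemmas \ref{cont} and \ref{reg}, $\cT_{s,U}$ maps $\cX$ into itself and is jointly continuous in $\psi$ and the data. Its fixed points are regular and satisfy (\ref{MA}).

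\vskip 2mm\noindent\emph{Step 1: nearby solutions.} Put $w=1+|x|^2$ and $\|f\|=\sup|f|/w$. For a family as in (ii), let $\psi_j,\chi_j\in\cX$ be fixed points at parameters $\theta_j,\theta_j'$. Let $\ell_j,\ell_j'$ be the affine functions in (\ref{MA}). Assume that $\theta_j,\theta_j'$ have a common limit, and that $\psi_j,\chi_j$ have a common limit $\psi$. We claim that
\begin{equation}\label{lip}
d_j:=\|\psi_j-\chi_j\|+\|\ell_j-\ell_j'\|=O(|\theta_j-\theta_j'|).
\end{equation}
Otherwise, along a subsequence, $d_j>0$ and $(\theta_j-\theta_j')/d_j\to0$. Let $s_j$ be the value of $s$ at $\theta_j$, and let
$$a_j=\int_0^1\big(tD^2\psi_j+(1-t)D^2\chi_j\big)^{-1}dt.$$
By (\ref{MA}), the function $f_j=(\psi_j-\chi_j)/d_j$ satisfies
$$\cL_jf_j:=\mathrm{tr}(a_jD^2f_j)-\langle x,\nabla f_j\rangle+(1+s_j)f_j=g_j,$$
where
$$g_j=\frac{\ell_j-\ell_j'}{d_j}-\frac{\theta_j-\theta_j'}{d_j}\,(\dot s\chi_j+\dot U).$$
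Since $s_j$ stays away from $1$, there is $R$ such that $\cL_jw\le-cw$ and $\cL_j(w^2)\le0$ for $|x|\ge R$. For $\ee>0$, the function $f_j/(w+\ee w^2)$ vanishes at infinity. If it has a positive maximum $m$ at a point with $|x|>R$, then $g_j\le m\cL_j(w+\ee w^2)\le-cmw$ there. Arguing likewise for $-f_j$ and letting $\ee\to0$, one gets
\begin{equation}\label{barrier}
\|f_j\|\le\sup_{|x|\le R}|f_j|+\|g_j\|/c.
\end{equation}

By Lemma \ref{reg} and Schauder estimates, a subsequence of $f_j$ converges locally smoothly to a function $f$ such that $\|f\|\le1$ and $(A-1-s)f$ is affine. Interior estimates show that $\nabla f$ has polynomial growth, so $f$ is in the domain of $A$. Since $D^2W\ge sD^2\psi$, Theorem \ref{gap} gives $\Pi f=0$. As $f(o)=0$ and $\nabla f(o)=o$, it follows that $f=0$. The equation then gives $\|\ell_j-\ell_j'\|/d_j\to0$ and $\|g_j\|\to0$. By (\ref{barrier}), also $\|f_j\|\to0$. This contradicts the definition of $d_j$.

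\vskip 2mm\noindent\emph{Step 2: uniqueness.} We use the fixed point index for continuous self-maps of a compact convex set \cite[Theorem 11.1]{Am}. It is additive and homotopy invariant, and it equals $1$ for a constant map. In particular, the index over all of $\cX$ is $1$.

Let $\psi$ be a fixed point of $\cT_{s,U}$. It is also a fixed point of each of the self-maps
$$\cT_{t,\,U+(s-t)\psi}:\cX\to\cX,\qquad0\le t\le s.$$
By (\ref{lip}) with $\theta_j=\theta_j'$, some neighborhood of $\psi$ contains no other fixed point of any of these maps. The map with $t=0$ is constant, so $\psi$ has index $1$ for $\cT_{s,U}$. Thus all fixed points are isolated and have index $1$, and there is exactly one. Since $a$ may be decreased and $b$ increased, the regular solution $\rho$ is unique.

\vskip 2mm\noindent\emph{Step 3: maximality.} For $s=0$, this is (\ref{gibbs}). Let $s>0$. The continuous function $K$ attains its maximum on $\cX$ at some $\psi$. By (\ref{JK}) and (\ref{KJ}),
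$$K(\psi)\le J_{s,U}(\rho[s\psi+U])\le K(\cT_{s,U}\psi)\le K(\psi).$$
So $\psi$ is the fixed point, and $\max_\cX K=J_{s,U}(\rho)$ for all small $a$ and large $b$. Lemma \ref{reg} (i) and (\ref{JK}) now give $J_{s,U}(\sigma)\le J_{s,U}(\rho)$ whenever $-\log\sigma$ is regular. Such $\sigma$ are dense in $\cP$, by (\ref{approx}) and (P4). Moreover, $J_{s,U}$ is continuous because $U$ has quadratic growth. This proves (i).

\vskip 2mm\noindent\emph{Step 4: differentiability.} By uniqueness and compactness, $\psi$ is continuous in $\theta$. By (\ref{lip}), $\psi$ and $\ell$ are Lipschitz in $\theta$ for the norm $\|\cdot\|$. As in Step 1, their difference quotients have locally smooth subsequential limits. Every such limit satisfies
$$(A-1-s)\dot\psi=u-\dot\ell,\qquad\dot\psi(o)=0,\qquad\nabla\dot\psi(o)=o.$$
By Theorem \ref{gap}, these conditions determine $\dot\psi$ and $\dot\ell$. Hence the derivatives exist, and the same compactness argument shows that they are continuous. Up to a normalizing constant, $W=s\psi+U-\ell$. Finally, $\dot W$ is orthogonal to the affine functions, because $\rho$ keeps its mass and barycenter. This proves (\ref{derivative}).
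\end{proof}

\section{The optimization problem for log-concave measures}

The last bound in Theorem \ref{regular} does not involve $a$ or $b$. This allows us to remove the regularity assumptions.

\subsection{Existence and uniqueness}

\begin{lem}\label{limit}
Let $0<s<1$ and let $U$ be admissible. Let $U_j\to U$ be regular, with $U_j\le U+\ee_j(1+|x|^2)$ and $\ee_j\to0$. Then a subsequence of the regular solutions $\rho_j$ for $(s,U_j)$ converges to a solution for $(s,U)$ which maximizes $J_{s,U}$.
\end{lem}

\begin{proof}
After adding a fixed affine function, $U_j\ge c|x|-C$. Compare $\rho_j$ with the uniform density on a small ball about $o$. As $h-M$ is bounded, one gets
\begin{equation}\label{compact}
-C\le J_{s,U_j}(\rho_j)\le C+(1-s)h(\rho_j)-c\int|x|\rho_j.
\end{equation}
By (P2) and Lemma \ref{cont}, we may assume that $\rho_j=e^{-W_j}\to\rho$ and that the normalized moment potentials $\psi_j$ converge to a moment potential $\psi$ of $\rho$. For $\sigma\in\cP$, the upper bound on $U_j$ and Fatou's lemma give
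$$J_{s,U}(\sigma)\le\liminf J_{s,U_j}(\sigma)\le\limsup J_{s,U_j}(\rho_j)\le J_{s,U}(\rho).$$
So $\rho$ is a maximizer. By (\ref{JK}) and (\ref{KJ}), $\rho=\rho[s\psi+U]$, and hence $\Omega_\psi\subset\Omega_U$.

For the reverse inclusion, let $E\subset\Omega_U$ be a convex body with $o$ in its interior. The affine functions $W_j-s\psi_j-U_j$ are bounded near $o$, so $W_j\le\psi_j+C$ on $E$. Put
$$\omega_j=\psi_j^*(\nabla\psi_j)=\langle x,\nabla\psi_j\rangle-\psi_j.$$
Since $\psi_j^*(y/2)\le\psi_j^*(y)/2$, one has
$$\int e^{\omega_j/2-W_j}\,dx=\int e^{\psi_j^*/2}\,\nu_j\le2^n.$$
Also $\omega_j\le2W_j+2e^{\omega_j/2-W_j}$. Thus $m_j(r)=\int_E\psi_j(rx)\,dx$ satisfies
$$r\,m_j'(r)\le3m_j(r)+C+2^{n+1}r^{-n},\qquad0<r\le1.$$
The numbers $m_j(r)$ are bounded for a small fixed $r$, and therefore for $r=1$. By Fatou's lemma, $\psi$ is finite almost everywhere on $E$. Hence $\Omega_\psi=\Omega_U$.
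\end{proof}

\begin{thm}\label{general}
Let $0<s<1$ and let $U$ be admissible. Then $J_{s,U}$ has exactly one maximizer on $\cP$, and this maximizer is the only solution for $(s,U)$.
\end{thm}

\begin{proof}
Apply Lemma \ref{limit} with $U_j=U^{(j)}$. Fix a subsequence along which the regular solutions converge to a maximizing solution $\rho_*=e^{-W_*}$.

\vskip 2mm\noindent\emph{Step 1: the maximizer is unique.} We may assume that $U\ge c|x|-C$. Let $\rho_0=e^{-W_0}$ be any maximizer, and fix a regular function $w$. For $0\le\ee\le1/2$, let $\rho_{j,\ee}=e^{-W}$ be the regular solution for the data
$$\big((1-\ee)s,\ (1-\ee)U^{(j)}+\ee w\big).$$
Estimate (\ref{compact}) holds uniformly for these data, so the $\rho_{j,\ee}$ form a relatively compact set. For this family, the function $u$ of Theorem \ref{regular} satisfies $\Pi u=\Pi(w-W)/(1-\ee)$. Its norm in $L^2(\rho_{j,\ee})$ is bounded uniformly in $j$ and $\ee$. Hence so is the norm of $\dot W$, and
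$$\|\rho_{j,\ee}-\rho_{j,0}\|_{L^1}\le C\ee.$$
By Lemma \ref{limit}, for each $\ee\in(0,1/2]$ the functional $(1-\ee)J_{s,U}+\ee J_{0,w}$ has a maximizer $\rho_\ee$ with $\|\rho_\ee-\rho_*\|_{L^1}\le C\ee$. Since $J_{s,U}(\rho_\ee)\le J_{s,U}(\rho_0)$, necessarily $J_{0,w}(\rho_\ee)\ge J_{0,w}(\rho_0)$. Letting $\ee\to0$ gives
$$h(\rho_*)-\int w\rho_*\ge h(\rho_0)-\int w\rho_0.$$
Take $w=W_0^{(k)}$ and let $k\to\infty$. By Fatou's lemma and (\ref{approx}), $-D(\rho_*\|\rho_0)\ge0$. Thus $\rho_0=\rho_*$.

\vskip 2mm\noindent\emph{Step 2: a path attached to a solution.} Now let $\rho_0=e^{-W_0}$ be any solution, with a normalized moment potential $\psi_0$. After adding an affine function to $U$, we have $W_0=s\psi_0+U$. Fix $s'\in(0,s)$. We shall prove that
\begin{equation}\label{claim}
\rho_0\ \mbox{ maximizes }\ J_{s',\,U+(s-s')\psi_0}.
\end{equation}
Put $\chi_j=\psi_0^{(j)}\ge0$ and $e^{-F_j}=\rho[s\chi_j+U^{(j)}]$. By (P4), $e^{-F_j}\to\rho_0$, and the affine functions $F_j-s\chi_j-U^{(j)}$ tend to zero.

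For $0\le t\le s'$, let $\rho_{j,t}=e^{-W}$ be the regular solution for $(t,F_j-t\chi_j)$, and let $\psi$ be its normalized moment potential. Thus $\rho_{j,0}=e^{-F_j}$. For this family $u=\psi-\chi_j$, and
$$r:=W-F_j=tu+\ell$$
with $\ell$ affine. Consider
$$H(t)=D(\rho_{j,t}\|\rho_{j,0})=-\int r\,\rho_{j,t}=\int(e^r-1-r)\,\rho_{j,t},\qquad \eta(t)=\frac{H(t)}{t^2}.$$
By Theorem \ref{regular} (ii),
\begin{equation}\label{Hprime}
H'(t)=\int r\,\dot W\rho_{j,t}\le\Big(\frac1t+\frac1{\kappa_s}\Big)\int(\Pi r)^2\rho_{j,t}.
\end{equation}
As $\Pi r=t\,\Pi u$, integration gives
\begin{equation}\label{initial}
\limsup_{t\to0}\eta(t)\le\eta_j:=\frac12\int(\Pi u)^2\rho_{j,t}\,\Big|_{t=0}.
\end{equation}
We have $\eta_j\to0$. Indeed, at $t=0$, Lemma \ref{cont} shows that $\psi$ has bounded fourth moments and converges along subsequences to $\psi_0$ plus an affine function. Also $\chi_j\to\psi_0$ and $s\chi_j\le F_j+C(1+|x|)$, so (P3) applies.

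\vskip 2mm\noindent\emph{Step 3: the path stays near its starting point.} Let $r_-=\max\{-r,0\}$. The elementary inequality
$$r^2\le(2+r_-)(e^r-1-r)$$
holds for all real $r$. Put $v=r_-/t$ and $g=(e^r-1-r)/t^2$, so that $\eta=\int g\rho_{j,t}$. Use $\int(\Pi r)^2\rho_{j,t}\le\int r^2\rho_{j,t}$ in (\ref{Hprime}). The terms of order $1/t$ then cancel, and
\begin{equation}\label{etaprime}
\eta'\le\Big(\frac1t+\frac1{\kappa_s}\Big)\int(2+tv)\,g\,\rho_{j,t}-\frac{2\eta}t\le C\int(1+v)\,g\,\rho_{j,t}.
\end{equation}

Consider all $j,t$ for which $\eta(t)\le1$. The following estimates are uniform over these. Since $H(t)\le1$ and $F_j\ge c|x|-C$, the densities $\rho_{j,t}$ form a relatively compact set, by (P2). Hence $W\ge c|x|-C$, and $W,F_j,\psi,\chi_j$ are bounded on a fixed ball $E$ about $o$. It follows that $\int_Er^2\,dx\le CH(t)\le Ct^2$. As $\ell=r-tu$ is affine, $|\ell|\le Ct(1+|x|)$. Since $\psi\ge0$, one obtains
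$$v\le\chi_j+C(1+|x|),\qquad(s-s')\chi_j\le W+C(1+|x|).$$
Thus $v\le C(1+|W|)$, and so $\int e^{cv}\rho_{j,t}\le C$ for a small $c>0$.

Where $v>0$, one has $g\le v^2/2$. Splitting the last integral in (\ref{etaprime}) at $v=m$ gives $\eta'\le C(1+m)\eta+Ce^{-cm}$ for all $m\ge0$. Choosing $m=c^{-1}\log(1/\eta)$, we conclude that
$$\eta'\le C\eta\log(e/\eta)\qquad\mbox{whenever }0<\eta\le1.$$
Equivalently, the derivative of $\log\log(e/\eta)$ is at least $-C$. Together with (\ref{initial}), this gives, for large $j$,
$$\eta(s')\le e\,(\eta_j/e)^{\exp(-C)}\longrightarrow0.$$
By Pinsker's inequality, $\rho_{j,s'}\to\rho_0$. Lemma \ref{limit}, applied to the data $(s',F_j-s'\chi_j)$, proves (\ref{claim}).

\vskip 2mm\noindent\emph{Step 4: conclusion.} Letting $s'\to s$ in (\ref{claim}) gives $J_{s,U}(\sigma)\le J_{s,U}(\rho_0)$ for all $\sigma\in\cP$ with $\int\psi_0\sigma<\infty$. Exhaust $\Omega_{\psi_0}=\Omega_U=\Omega_{W_*}$ by convex bodies $E_k$. Let $G_k$ equal $W_*$ on $E_k$ and $\infty$ elsewhere, and take $\sigma=\rho[G_k]$. These densities tend to $\rho_*$. Since $|U|\le C(1+|x|+|W_*|)$, (P3) gives $J_{s,U}(\rho[G_k])\to J_{s,U}(\rho_*)$. Hence $\rho_0$ is a maximizer, and $\rho_0=\rho_*$ by Step 1.
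\end{proof}

\subsection{A weighted functional Blaschke-Santal\'o inequality}

We can now prove the main result. Its first part is the precise meaning of equation (\ref{MAintro}).

\begin{thm}\label{main}
Let $0<s<1$. Let $P$ be a finite measure with a log-concave density $p$, and assume that $o$ is in the interior of its support.

\noindent{\rm(i)} Up to a constant factor, there is exactly one function $q_P=e^{-\psi}$, positive on the interior of the support of $P$, such that $\psi$ is a moment potential of a probability density proportional to $q_P^s\,p^{1-s}$.

\noindent{\rm(ii)} One has $q_P\in\E_s(P)$ and, for all $q\in\E_s(P)$,
\begin{equation}\label{santalo}
\mu(q^\circ)^s\int q^sp^{1-s}\,dx\ \le\ \mu(q_P^\circ)^s\int q_P^s\,p^{1-s}\,dx.
\end{equation}
Equality holds for the positive multiples of $q_P$. Any $q$ giving equality agrees almost everywhere with such a multiple.
\end{thm}

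\begin{proof}
Let $U=-(1-s)\log p$, and let $\rho_*$ be given by Theorem \ref{general}. The moment potentials of $\rho_*$ differ by affine functions. Up to a constant, exactly one of them satisfies $\rho_*\propto e^{-s\psi-U}$. It defines $q_P$. Conversely, the density associated with any function as in (i) is log-concave, has barycenter $o$, and is a solution for $(s,U)$. So it equals $\rho_*$. This proves (i), and shows that $q_P\in\E_s(P)$ and that the right side of (\ref{santalo}) is $\exp J_{s,U}(\rho_*)$.

Let $q\in\E_s(P)$. We may assume that $\mu(q^\circ)>0$. Put $\chi=(-\log q)^{**}$, so that $q\le e^{-\chi}$ and $q^\circ=e^{-\chi^*}$. The centering condition places $o$ in the interior of the convex hull of $\{q>0\}$. Hence $\chi\in\cC$. Let $z$ be the minimum point in (\ref{gibbs}) for $F=s\chi+U$. By Jensen's inequality,
$$\int q^sp^{1-s}\le\int e^{\langle z,x\rangle}q^sp^{1-s}\le e^{\Lambda(s\chi+U)}.$$
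By (\ref{KJ}), the logarithm of the left side of (\ref{santalo}) is therefore at most
$$K(\chi)\le J_{s,U}(\rho[s\chi+U])\le J_{s,U}(\rho_*).$$
If equality holds throughout, then $z=o$, $\rho[s\chi+U]=\rho_*$, and $\chi$ is a moment potential of $\rho_*$. Thus $e^{-\chi}$ is a multiple of $q_P$. Moreover, $q=e^{-\chi}$ almost everywhere on the support of $P$, and both functions vanish outside it.
\end{proof}

\subsection{Special cases and applications}

For $p=\gamma_n$, part (i) gives $q_P=\gamma_n$. Then (\ref{santalo}) reads
$$\mu(q^\circ)^s\int q^s\gamma_n^{1-s}\,dx\le(2\pi)^{n(1+s)/2},$$
whose form at $s=1$ is the functional Blaschke-Santal\'o inequality. For other measures, Theorem \ref{main} has the following consequences.

\begin{cor}
Let $0<s<1$, and let $P,P_1,P_2$ satisfy the assumptions of Theorem \ref{main}, possibly in different dimensions.

\noindent{\rm(i)} The supremum in (\ref{def}) is unchanged if it is taken over log-concave $q$ only. That is, the centered dual affine and geominimal surface areas of $P$ coincide.

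\noindent{\rm(ii)} If $T$ is an invertible linear map with $p\circ T=p$, then $q_P\circ T=q_P$.

\noindent{\rm(iii)} One has $\widetilde\Omega_s(P_1\otimes P_2)=\widetilde\Omega_s(P_1)\,\widetilde\Omega_s(P_2)$.
\end{cor}

\begin{proof}
Statement (i) holds because $q_P$ is log-concave. The function $q_P\circ T$ satisfies the condition in Theorem \ref{main} (i) and agrees with $q_P$ at $o$, which proves (ii). The function $q_{P_1}(x_1)q_{P_2}(x_2)$ satisfies the same condition for $P_1\otimes P_2$. It is therefore the maximizer, and (iii) follows.
\end{proof}

\noindent{\bf Remark.} Log-concavity cannot simply be dropped. Let $n=2$ and $p=\gamma_2\circ T+\gamma_2\circ T^{-1}$, where $T=\mathrm{diag}(R,1/R)$. The choice $q=\gamma_2\circ T$ shows that $\widetilde\Omega_s(P)\ge2\pi$. If the maximizer were unique up to a factor, it would be invariant under rotation by $\pi/2$. Passing to $q^{\circ\circ}$, we could take it to be log-concave. Then $q/\mu(q)$ has scalar covariance, so it gives mass at most $C\ee$ to the sectors of angle $\ee$ about the axes. As $R\to\infty$, these sectors carry almost all of $P$. By the H\"older and Blaschke-Santal\'o inequalities, the value at $q$ would tend to zero, a contradiction.

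\section{A stability inequality for moment measures}

At $s=0$, Theorem \ref{regular} compares two $f$-divergences. One is taken between two moment measures, and the other between the densities that generate them.

\begin{thm}\label{stability}
Let $\rho_0,\rho_1\in\cP$ have moment potentials $\psi_0,\psi_1$, and let $\nu_i$ be the probability density proportional to $e^{-\psi_i^*}$. Then
$$\inf_{z\in\R^n}\int\Big(\sqrt{\nu_0(y)}-\sqrt{\nu_1(y+z)}\Big)^2dy\le(1+\sqrt2)^2\big(D(\rho_0\|\rho_1)+D(\rho_1\|\rho_0)\big).$$
\end{thm}

\begin{proof}
Denote the left side by $d(\rho_0,\rho_1)^2$. By Lemma \ref{cont} and (P1), $d$ is continuous on $\cP\times\cP$. Write $\rho_i=e^{-W_i}$. We may assume that the right side is finite, so that $\Omega_{W_0}=\Omega_{W_1}$. Put
$$U_{j,\theta}=(1-\theta)W_0^{(j)}+\theta W_1^{(j)},\qquad\rho_{j,\theta}=\rho[U_{j,\theta}],\qquad L_j(\theta)=\Lambda(U_{j,\theta}).$$
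Apply Theorem \ref{regular} to the data $(0,U_{j,\theta})$. One has $\dot W=\Pi\dot U$ and $L_j'=-\int\dot U\rho_{j,\theta}$. Hence $L_j''=\int\dot W^2\rho_{j,\theta}$.

Subtract from the moment potential $\psi$ the affine function $\int_0^\theta(\dot\psi-\Pi\dot\psi)\,d\theta'$. This only translates the corresponding density $\nu$, and afterwards $\dot\psi=\Pi\dot\psi$. Since $\partial_\theta\psi^*=-\dot\psi\circ\nabla\psi^*$ has mean zero under $\nu$, formula (\ref{derivative}) gives
$$\int\big(\partial_\theta\sqrt\nu\big)^2dy=\frac14\int\dot\psi^2\rho_{j,\theta}\le\frac{L_j''}{4\kappa_0^2}=(1+\sqrt2)^2L_j''.$$
Thus, for $0<\ee<1/2$,
$$d(\rho_{j,\ee},\rho_{j,1-\ee})^2\le(1+\sqrt2)^2\big(L_j'(1-\ee)-L_j'(\ee)\big).$$
By the convexity of $L_j$, (P4), and (\ref{gibbs}) tested with $\rho_0$,
$$\liminf_jL_j'(\ee)\ge\frac{\Lambda((1-\ee)W_0+\ee W_1)}\ee\ge-D(\rho_0\|\rho_1).$$
Similarly, $\limsup_jL_j'(1-\ee)\le D(\rho_1\|\rho_0)$. Let $j\to\infty$ and then $\ee\to0$.
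\end{proof}

\section{Closing Remarks}

For a log-concave measure and $0<s<1$, the centered optimization problem behaves like a concave one: its Euler-Lagrange equation identifies the global maximizer. The proof needs $\lambda_s>1+s$, and Theorem \ref{gap} provides this with a margin that is independent of the dimension and of the measure.

Three questions are left open. First, we treat only the powers $f(t)=t^s$, under the centering constraint. For a general concave $f$, the constant $s$ in the linearized equation becomes a function of $x$. Second, we do not know the best constant in (\ref{BL}). Third, the counterpart for convex bodies would be uniqueness in the even $L_r$ Minkowski problem, $-n<r<0$, for data of the form $\|u\|^{-(n+r)}$, where $\|\cdot\|$ is any norm. Our argument does not prove this, because a negative power of a norm is not log-concave.

\end{document}
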